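\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[noadjust]{cite}
\usepackage{times}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}_{\geq0}}
\newcommand{\lb}{\underline{A}}
\newcommand{\ub}{\overline{A}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rs}{rs}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}

\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{\LARGE \bf The Coarsest Optimality-Preserving Reduction of\\ Positive Bilinear Control Systems with Interval Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

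\begin{abstract}
Optimal control problems for positive bilinear systems with interval matrix bounds can be reduced by proper lumping. Proper lumpings are known to be the optimality-preserving maps among the non-negative aggregations of disjoint groups of variables. We extend this characterization to all linear maps, and then determine the best reduction among all maps, linear or not. We construct a matrix such that two non-negative initial conditions have the same image if and only if they have the same optimal values, for all horizons and all continuous costs of time, output and exogenous input. This matrix yields a bilinear reduced model, not necessarily positive, from which optimal controls are recovered explicitly. No continuous aggregation of lower dimension determines the same values. The reduction is computable in polynomial time for non-negative output matrices, whereas for signed outputs it is coNP-hard to decide whether it identifies two given states. On a family of arbitrarily large systems that proper lumping cannot reduce, it has six variables.
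\end{abstract}

\section{Introduction}

Concentrations, populations and flows in networks are commonly modeled by positive systems~\cite{farina}. We consider those of the form $\partial_t x(t)=A(t)x(t)+Bu(t)$, $z(t)=Ox(t)$, where the vector $u(t)$ and the matrix $A(t)\in[\lb;\ub]$ are both controls. Since optimal control becomes expensive as the dimension grows, one would like to replace $x$ by as few variables as possible without changing the optimal values.

Jim\'enez-Pastor, Toller, Tribastone, Tschaikowski and Vandin~\cite{source} studied this problem for aggregations $y=Lx$ in which $L$ is \emph{proper}, meaning that its rows are non-negative and have disjoint supports. Their main result is that a proper $L$ preserves the optimal values of all costs expressible through $Lx$ exactly when it is a lumping of $\lb$ and of $\ub$. Properness is a substantial restriction: the lumping they compute fails to be proper in $35.5\%$ of their benchmark instances. They also leave nonlinear reductions to future work.

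In this paper we remove the restrictions on the aggregation. First, we characterize the optimality-preserving matrices $L$ with no assumption on signs or supports (Theorem~\ref{thm:linear}). Lumping $\lb$ and $\ub$ is no longer enough. The correct condition, which we call \emph{signed lumping}, is the invariance of the row space of $L$ under one piecewise linear map.

Our main result (Theorem~\ref{thm:main}) concerns costs that see the state only through the output $z$. For these, even the minimal signed lumping can be far too large, because it also preserves costs on its own auxiliary variables. We show that the whole excess is due to the variables whose effect on the output can be suppressed by the controller. Once the rows of $A$ for those variables are fixed at their upper bounds, the minimal signed lumping $L_*$ identifies two initial conditions \emph{if and only if} no output cost, on any horizon, tells them apart. Hence $L_*x$ is a function of every aggregation, even a discontinuous one, that determines these optimal values on the non-negative orthant.

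We then turn to computation. If $O\geq0$ has $l$ rows and $n$ columns, $L_*$ is obtained with $\mathcal{O}(k_*n(n+l))$ arithmetic operations, where $k_*$ is the reduced dimension (Theorem~\ref{thm:alg}). A variant always returns the minimal proper lumping, which the procedure of~\cite{source} finds only when the minimal common lumping of $\lb$ and $\ub$ is itself proper. For signed $O$, the equivalence induced by $L_*$ is coNP-hard (Theorem~\ref{thm:hard}).

\emph{Related work.} The closest result is that of~\cite{source}. Optimality-preserving reductions are also known for uncertain Markov chains~\cite{uctmc} and controlled reaction networks~\cite{crn}; both are based on partitions of the variables. General linear reductions without matrix controls are treated in~\cite{clue} and, under positivity requirements, in~\cite{cortese}. The latter also enlarges a subspace to one generated by non-negative vectors with disjoint supports, as we do for proper lumpings.

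A signed lumping is a bisimulation in the spirit of~\cite{pappas,schaft}. Describing a bisimulation by a subspace that is stable under extremal choices is an idea from the theory of probabilistic automata~\cite{hkk,fks}, and Theorem~\ref{thm:linear} is a continuous-time counterpart of it. The algorithm of~\cite{hkk} enumerates those choices and takes exponential time, which the interval structure lets us avoid. Theorem~\ref{thm:main} concerns instead the coarser relation of having the same output trajectories. Its proof starts from the known fact that positive systems with linear costs have linear value functions~\cite{rantzer,blanchini}. The new step is an accessibility property of the costate equation, whose vector field is not smooth, so that the classical argument~\cite{krener} does not apply directly. Our hardness proof uses an encoding from~\cite{bell}.

\section{Preliminaries}

\paragraph*{Notation} States are column vectors and linear forms are row vectors. Inequalities, $|\cdot|$ and $\sgn$ are entrywise, with $\sgn 0=0$, and $e_i$ is the $i$-th unit column. We write $\rs(L)$ for the row space of $L$ and $L_i$ for its $i$-th column. If $L$ has full row rank, then $L^+=L^T(LL^T)^{-1}$, so that $wL^+L=w$ for $w\in\rs(L)$. A matrix is Metzler if its off-diagonal entries are non-negative.

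We first recall the setting of~\cite{source}.

\begin{definition}[Positive Controlled System]
A PCS $([\lb;\ub],O,B,U)$ consists of Metzler matrices $\lb\leq\ub$ in $\R^{n\times n}$, a matrix $O\in\R^{l\times n}$, a matrix $B\in\Rp^{n\times m}$ and a compact set $U\subseteq\Rp^m$ with $0\in U$. For controls $A(\cdot)\in[\lb;\ub]$ and $u(\cdot)\in U$, we write $x^{(A,u)}$ for the solution of
\[
\partial_t x=A(t)x+Bu(t),\qquad x(0)=x[0]\in\Rp^n .
\]
It is non-negative, and its output is $z=Ox^{(A,u)}$.
\end{definition}

We assume $O\neq0$ throughout. The control $u$ is piecewise continuous and $A$ is measurable. For fixed $x[0]$ and $u$, the set of all outputs on $[0,\tau]$ is denoted by $\T_\tau(x[0],u)$.

\begin{definition}[Costs and Values]
Given continuous functions $\Phi$ and $\Psi$, the values $V^{\inf}(x[0],\tau)$ and $V^{\sup}(x[0],\tau)$ are the infimum and the supremum over $(A,u)$ of
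\[
\Phi(x^{(A,u)}(\tau),u(\tau))+\int_0^\tau\Psi(t,x^{(A,u)}(t),u(t))\,dt .
\]
The cost is \emph{$L$-invariant} if $\Phi$ and $\Psi$ depend on $x$ only through $Lx$. An $O$-invariant cost is called an \emph{output cost}.
\end{definition}

\begin{remark}\label{rem:measurable}
In~\cite{source}, $A$ is piecewise continuous too. This gives the same values: a measurable control in a box is an $L^1$-limit of piecewise constant controls in that box, and the corresponding solutions converge uniformly on $[0,\tau]$.
\end{remark}

\begin{definition}[Lumping and Proper Lumping]
An \emph{aggregation matrix} is a matrix $L\in\R^{k\times n}$ of rank $k$ with $\rs(O)\subseteq\rs(L)$. It is a \emph{lumping} of $A$ if $\rs(LA)\subseteq\rs(L)$. It is \emph{proper} if $L\geq0$ and its rows have disjoint supports. A \emph{proper lumping of the PCS} is a proper $L$ that is a lumping of both $\lb$ and $\ub$.
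\end{definition}

By \cite[Theorems 1 and 2]{source}, a proper $L$ is a proper lumping of the PCS if and only if $([L\lb L^+;L\ub L^+],OL^+,LB,U)$, started at $Lx[0]$, has the same values as the original system for all $x[0]$, all $\tau$ and all $L$-invariant costs.

\begin{example}\label{ex:run}
For $d\geq3$, let $M$ be the matrix of the following system in $n=2d+2$ variables, where $1\leq j\leq d$:
\begin{align*}
\partial_t z_1&=\textstyle\sum_j a_j, & \partial_t a_j&=b_j,\\
\partial_t z_2&=\textstyle\sum_j j\,a_j, & \partial_t b_j&=0 .
\end{align*}
Let $O$ select $z_1$ and $z_2$. For $0\leq\alpha<1$, we consider the PCS $([\alpha M;M],O,0,\{0\})$. The minimal common lumping $L_0$ of its bounds has the six rows
\[
\textstyle z_1,\quad z_2,\quad \sum_j a_j,\quad \sum_j ja_j,\quad \sum_j b_j,\quad \sum_j jb_j .
\]
The columns of $L_0$ are non-zero and pairwise non-proportional, and so are those of any $L$ with $\rs(L)\supseteq\rs(L_0)$. Hence every proper lumping has $n$ rows.
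\end{example}

\section{Signed Lumping of Positive Control Systems}

Let $A_c=(\ub+\lb)/2$ and $\Delta=(\ub-\lb)/2$. For $\sigma\in[-1,1]^n$ and a row vector $w$, put
\[
A^\sigma=A_c+\diag(\sigma)\Delta,\qquad f(w)=wA_c+|w|\Delta .
\]
Then $A^\sigma\in[\lb;\ub]$, and
\begin{equation}\label{eq:max}
wA\leq f(w)=wA^{\sgn w}\quad\text{for all }A\in[\lb;\ub].
\end{equation}

\begin{definition}[Signed Lumping]
An aggregation matrix $L$ is a \emph{signed lumping} of the PCS if $f(\rs(L))\subseteq\rs(L)$.
\end{definition}

An intersection of $f$-invariant subspaces is $f$-invariant, so there is a least one containing $\rs(O)$. A signed lumping with this row space is called \emph{minimal}.

To obtain a finite test, we group proportional columns, a device used in the appendix of~\cite{source} for another purpose.

\begin{definition}[Blocks]
The \emph{blocks} $H_1,\dots,H_h$ of $L$ are the classes of indices of its non-zero columns under proportionality. The indices of the zero columns form $H_0$. For $r\geq1$, fix a column $c_r$ of the class $H_r$, write $L_i=\lambda_ic_r$ for $i\in H_r$, and set $g_r=\sum_{i\in H_r}|\lambda_i|e_i^T$.
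\end{definition}

\begin{proposition}\label{prop:test}
For an aggregation matrix $L$ with $W=\rs(L)$, the following are equivalent:
\begin{enumerate}
\item $L$ is a signed lumping;
\item $WA_c\subseteq W$, and $g_r\Delta\in W$ for $1\leq r\leq h$;
\item $f(\Omega)\subseteq W$ for some non-empty relatively open $\Omega\subseteq W$ that meets $\{w\mid w_i=0\}$ whenever the $i$-th row of $\Delta$ is non-zero.
\end{enumerate}
\end{proposition}

The reduced model has one scalar control for each block.

\begin{definition}[Reduced System]\label{def:reduced}
Let $L$ be an aggregation matrix. For $\theta\in[-1,1]^h$, let $A_\theta=A^\sigma$, where $\sigma_i=\theta_r\sgn\lambda_i$ for $i\in H_r$, $r\geq1$, and $\sigma_i=0$ for $i\in H_0$. Put
\[
R_\theta=LA_\theta L^+=LA_cL^++\sum_{r=1}^h\theta_r\,c_r\,g_r\Delta L^+ .
\]
The \emph{reduction by $L$} is the system
\[
\partial_t y=R_{\theta(t)}y+LBu(t),\qquad y(0)=Lx[0],
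\]
with measurable $\theta(\cdot)$, solution $y^{(\theta,u)}$ and output $OL^+y$. An $L$-invariant cost is evaluated on it by substituting $L^+y$ for $x$.
\end{definition}

This is a bilinear system with controls in a box, but it need not be a PCS.

\begin{remark}\label{rem:proper}
If $L$ is proper, the $g_r$ are positive multiples of its rows. Condition 2) then says that $L$ is a lumping of $A_c$ and $\Delta$, or equivalently of $\lb$ and $\ub$. Numbering the blocks by rows, we have $R_\theta=LA_cL^++\diag(\theta)L\Delta L^+$. These matrices generate the same trajectories as $[L\lb L^+;L\ub L^+]$; see the proof of Lemma~\ref{lem:dual}. Thus, for proper matrices, our notions agree with those of~\cite{source}.
\end{remark}

The last ingredient discards matrix controls that turn out to be redundant for the output.

\begin{definition}[Trimmed PCS]
An index $i$ is \emph{silenceable} if $0\in\T_\tau(e_i,0)$ for all $\tau>0$. Let $N$ be the set of silenceable indices. The \emph{trimmed PCS} is obtained by replacing the $i$-th row of $\lb$ by the $i$-th row of $\ub$, for each $i\in N$.
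\end{definition}

\begin{example}\label{ex:trim}
Take $\alpha=0$ in Example~\ref{ex:run}. The control $A=0$ shows that all $a_j$ and $b_j$ are silenceable, while $z_1$ and $z_2$ are not. Trimming replaces $\partial_ta_j\in[0,b_j]$ by $\partial_ta_j=b_j$.
\end{example}

\section{Main results}

We start with arbitrary linear aggregations. By Remark~\ref{rem:proper}, the characterization of~\cite{source} is the proper case of the following.

\begin{theorem}[Cost Characterization]\label{thm:linear}
For any PCS and any aggregation matrix $L$, the following are equivalent:
\begin{enumerate}
\item $L$ is a signed lumping;
\item for all $x[0]\in\Rp^n$ and all $u$, the functions $Lx^{(A,u)}$, as $A$ varies, are exactly the functions $y^{(\theta,u)}$, as $\theta$ varies;
\item the PCS and its reduction by $L$ have the same values for all $x[0]\in\Rp^n$, all $\tau$ and all $L$-invariant costs;
\item for all $w\in\rs(L)$ and all $\tau$, the value $V^{\sup}(x[0],\tau)$ of the cost $\Phi=wx$, $\Psi=0$ depends only on $Lx[0]$.
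\end{enumerate}
\end{theorem}

Condition 4) does not mention the reduced system, so no other choice of reduced dynamics would admit more matrices $L$.

In the next result only output costs have to be preserved, and the competing aggregations are arbitrary maps.

\begin{theorem}[Coarsest Reduction]\label{thm:main}
Fix any PCS, and let $L_*\in\R^{k_*\times n}$ be a minimal signed lumping of its trimmed PCS.
\begin{itemize}
\item[i)] For all $x[0]\in\Rp^n$, $u$ and $\tau$, the reduction of the trimmed PCS by $L_*$ has the same set of outputs as the original PCS. The two have the same values for every output cost.
\item[ii)] For $x,x'\in\Rp^n$, the following are equivalent:
\begin{itemize}
\item[a)] $L_*x=L_*x'$;
\item[b)] $\T_\tau(x,u)=\T_\tau(x',u)$ for all $\tau$ and $u$;
\item[c)] $x$ and $x'$ have the same values for all $\tau$ and all output costs;
\item[d)] $V^{\sup}(x,\tau)=V^{\sup}(x',\tau)$ for all $\tau$ and all costs $\int_0^\tau q(t)z(t)\,dt$ with $q$ continuous.
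\end{itemize}
\item[iii)] Let $\pi$ be any map on $\Rp^n$ such that $\pi(x)=\pi(x')$ implies d). Then $L_*x$ is a function of $\pi(x)$. If $\pi$ is continuous with values in $\R^k$, then $k\geq k_*$.
\end{itemize}
\end{theorem}

\subsection{Control reconstruction and outline of the proofs}

All proofs are given in the Appendix. Controls are recovered without reference to the state.

\begin{proposition}[Control Reconstruction]\label{prop:rec}
If $L$ is a signed lumping, then $LA_\theta=R_\theta L$ for all $\theta$. Hence $Lx^{(A_\theta,u)}=y^{(\theta,u)}$, and every $L$-invariant cost takes the same value on $(A_\theta,u)$ and on $(\theta,u)$.
\end{proposition}

The trimmed interval is contained in $[\lb;\ub]$. In the setting of Theorem~\ref{thm:main}, a pair $(\theta,u)$ that is optimal for an output cost therefore gives an optimal pair $(A_\theta,u)$ of the original PCS, with $A_\theta$ built from the trimmed bounds. If $\theta$ is piecewise continuous, so is $A_\theta$.

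The minimality of $L_*$ is proved through the \emph{costate equation}
\begin{equation}\label{eq:costate}
\partial_t w=f(w)+p(t)O,\qquad p\in L^1([0,\tau];\R^{1\times l}),
\end{equation}
in which the weight $p$ of a linear output cost plays the role of a control. Let $w^p$ be the solution with $w^p(0)=0$, and let
\[
K=\{w^p(\tau)\mid \tau>0,\ p\in L^1([0,\tau];\R^{1\times l})\}.
\]
Condition d) amounts to $w(x-x')=0$ for all $w\in K$. The core of Theorem~\ref{thm:main} is thus the following identity.

\begin{proposition}\label{prop:span}
$\spn K=\rs(L_*)$.
\end{proposition}

It is easy to see that $f$ maps $K$ into $\spn K$. Since $f$ is nonlinear, this does not make $\spn K$ invariant, and without trimming it need not be. We prove that $K$ has interior points relative to its span, and that this interior meets each hyperplane $\{w_i=0\}$ with $i\notin N$. Condition 3) of Proposition~\ref{prop:test} then applies to the trimmed PCS.

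\section{Computation of the coarsest reduction}

We adapt the saturation scheme of CLUE~\cite{clue} to condition 2) of Proposition~\ref{prop:test}. Start with a matrix $L$ without rows and a queue containing the rows of $O$. While the queue is not empty, remove a vector $v$ from it. If $v\notin\rs(L)$, do the following.
\begin{enumerate}
\item Append $v$ to $L$, update the blocks, and enqueue $vA_c$.
\item For each block $H$ that was not a block before, choose a row $v'$ of $L$ that is non-zero on $H$. Let $g_H$ equal $|v'|$ on $H$ and zero elsewhere, and enqueue $g_H\Delta$.
\end{enumerate}
The \emph{proper variant} also enqueues $g_H$ in step 2).

\begin{theorem}[Computation]\label{thm:alg}
For any PCS, the procedure returns a minimal signed lumping. The proper variant returns a basis of the least row space of a proper lumping, and its vectors $g_r$ are the rows of such a lumping. Both use $\mathcal{O}(kn(n+l))$ arithmetic operations and comparisons, where $k$ is the number of rows returned, and take polynomial time on rational data.

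If $O\geq0$, then $i\in N$ if and only if no index of a non-zero column of $O$ is reachable from $i$ in the graph with edges $j\to j'$ for $\lb_{j',j}>0$, paths of length zero included. In this case $L_*$ is computed within the same bounds, with $k=k_*$.
\end{theorem}

For signed outputs, $L_*$ is still obtained in polynomial time once $N$ is known. However, an output can then be silenced by cancellation, and this is hard to detect.

\begin{theorem}[Signed Outputs]\label{thm:hard}
Given a PCS with rational data and two indices $a,b$, it is coNP-hard to decide whether $L_*e_a=L_*e_b$. This holds even if $B=0$ and the output is the difference of two state variables.
\end{theorem}

\section{Comparison with proper lumping}

We compare the reductions analytically on two classes of models; no numerical experiments are reported.

\textbf{Running example.} In Example~\ref{ex:run}, $A_c$ and $\Delta$ are positive multiples of $M$. Every signed lumping thus contains $\rs(L_0)$ in its row space, and its blocks are the $n$ singletons. By Proposition~\ref{prop:test}, the minimal one has row space $\rs(L_0)+\rs(M)$, of dimension $d+4$.

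If $\alpha>0$, then $N=\emptyset$ and $k_*=d+4$. In particular, $L_0$ does not determine the values of output costs, although it is a lumping of both bounds. If $\alpha=0$, trimming leaves only the rows $z_1$ and $z_2$ of $\Delta$, and these lie in $\rs(L_0)$. We may then take $L_*=L_0$, and the reduced system is
\begin{gather*}
\partial_ty_1\in[0,y_3],\qquad \partial_ty_2\in[0,y_4],\\
\partial_ty_3=y_5,\qquad \partial_ty_4=y_6,\qquad \partial_ty_5=\partial_ty_6=0 .
\end{gather*}
As Table~\ref{tab} shows, the gain of Theorem~\ref{thm:main} over proper lumping, and also over Theorem~\ref{thm:linear}, is unbounded.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & \textbf{Proper} & \textbf{Signed} & \textbf{Coarsest}\\
\midrule
$0<\alpha<1$ & $2d+2$ & $d+4$ & $d+4$\\
$\alpha=0$ & $2d+2$ & $d+4$ & $6$\\
\bottomrule
\end{tabular}
\caption{Least dimensions for Example~\ref{ex:run}}\label{tab}
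\end{table}

\textbf{Proportional bounds.} The benchmarks of~\cite{source} have bounds $[0.9M;1.1M]$ with $M\geq0$, and observe one variable. The next statement gives the coarsest reduction of all such models, including those where the lumping found in~\cite{source} is not proper.

\begin{proposition}\label{prop:bench}
Let $\lb=\alpha M$ and $\ub=\beta M$, with $0<\alpha<\beta$, $M\geq0$ and $O\geq0$. If $P$ is the least row space of a proper lumping, then $\rs(L_*)=\rs(O)+PM$.
\end{proposition}

If moreover $M$ is invertible, then $PM=P$. In that case no continuous aggregation that determines the values of output costs has fewer variables than the minimal proper lumping.

\section{Conclusion}

For positive bilinear systems with interval bounds, we characterized all optimality-preserving linear aggregations. We also proved that the coarsest aggregation determining the values of all output costs is linear and carries an exact bilinear reduced model. It is computable in polynomial time for non-negative outputs, while the equivalence it induces is coNP-hard for signed ones. Minimality refers to all non-negative initial conditions, all horizons and all output costs, so a single control problem may allow further reduction. Our proofs use that the entries of $A$ are controlled independently, and we leave coupled constraints open.

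\begin{thebibliography}{99}
\bibitem{farina} L. Farina and S. Rinaldi, \emph{Positive Linear Systems: Theory and Applications}. Wiley, 2000.
\bibitem{source} A. Jim\'enez-Pastor, D. Toller, M. Tribastone, M. Tschaikowski, and A. Vandin, ``Proper lumping for positive bilinear control systems,'' \emph{IEEE Trans. Autom. Control}, vol. 69, no. 11, pp. 8120--8127, 2024. Statements and figures are quoted from arXiv:2312.08831.
\bibitem{uctmc} L. Cardelli, R. Grosu, K. G. Larsen, M. Tribastone, M. Tschaikowski, and A. Vandin, ``Algorithmic minimization of uncertain continuous-time Markov chains,'' \emph{IEEE Trans. Autom. Control}, vol. 68, 2023.
\bibitem{crn} K. G. Larsen, D. Toller, M. Tribastone, M. Tschaikowski, and A. Vandin, ``Optimality-preserving reduction of controlled chemical reaction networks,'' \emph{Int. J. Softw. Tools Technol. Transf.}, vol. 28, pp. 131--145, 2026.
\bibitem{clue} A. Ovchinnikov, I. P\'erez Verona, G. Pogudin, and M. Tribastone, ``CLUE: exact maximal reduction of kinetic models by constrained lumping of differential equations,'' \emph{Bioinformatics}, vol. 37, 2021.
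\bibitem{cortese} M. Cortese, T. Grigoletto, F. Ticozzi, and A. Ferrante, ``Robust, positive and exact model reduction via monotone matrices,'' arXiv:2406.11696, 2024.
\bibitem{pappas} G. J. Pappas, G. Lafferriere, and S. Sastry, ``Hierarchically consistent control systems,'' \emph{IEEE Trans. Autom. Control}, vol. 45, 2000.
\bibitem{schaft} A. J. van der Schaft, ``Equivalence of dynamical systems by bisimulation,'' \emph{IEEE Trans. Autom. Control}, vol. 49, 2004.
\bibitem{hkk} H. Hermanns, J. Kr\v{c}\'al, and J. K\v{r}et\'insk\'y, ``Probabilistic bisimulation: Naturally on distributions,'' in \emph{CONCUR}, 2014, arXiv:1404.5084.
\bibitem{fks} N. Fijalkow, S. Kiefer, and M. Shirmohammadi, ``Trace refinement in labelled Markov decision processes,'' arXiv:1510.09102, 2015.
\bibitem{rantzer} A. Rantzer, ``Explicit solution to Bellman equation for positive systems with linear cost,'' in \emph{IEEE Conf. Decision and Control}, 2022.
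\bibitem{blanchini} F. Blanchini, P. Bolzern, P. Colaneri, G. De Nicolao, and G. Giordano, ``Optimal control of compartmental models: The exact solution,'' \emph{Automatica}, vol. 147, 2023.
\bibitem{krener} A. J. Krener, ``A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems,'' \emph{SIAM J. Control}, vol. 12, 1974.
\bibitem{bell} P. C. Bell, J.-C. Delvenne, R. M. Jungers, and V. D. Blondel, ``The continuous Skolem-Pisot problem,'' \emph{Theor. Comput. Sci.}, vol. 411, 2010, arXiv:0809.2189.
\bibitem{gjs} M. R. Garey, D. S. Johnson, and L. Stockmeyer, ``Some simplified NP-complete graph problems,'' \emph{Theor. Comput. Sci.}, vol. 1, 1976.
\end{thebibliography}

\section*{Appendix}

We repeatedly use Brouwer's invariance of domain: a continuous injection from an open subset of $\R^k$ into $\R^k$ has open image. In particular, a non-empty open subset of $\R^k$ admits no continuous injection into $\R^{k'}$ with $k'<k$.

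\begin{proof}[Proof of Proposition~\ref{prop:test}]
For a row vector $\eta$ of length $k$, we have $|\eta L|=\sum_r|\eta c_r|g_r$. Hence
\begin{equation}\label{eq:fL}
f(\eta L)=\eta LA_c+\sum_{r=1}^h|\eta c_r|\,g_r\Delta .
\end{equation}
So 2) implies 1), and 1) implies 3) with $\Omega=W$.

Assume 3), and let $g_r\Delta\neq0$. Some row of $\Delta$ indexed by $H_r$ is non-zero, so there is $\eta$ with $\eta L\in\Omega$ and $\eta c_r=0$. No other $c_{r'}$ is proportional to $c_r$. After a small perturbation within this hyperplane, we may thus assume $\eta c_{r'}\neq0$ for all $r'\neq r$. For small $\zeta$ with $\zeta c_r\neq0$, \eqref{eq:fL} gives
\[
f((\eta+\zeta)L)+f((\eta-\zeta)L)-2f(\eta L)=2|\zeta c_r|\,g_r\Delta .
\]
The left side is in $W$, so $g_r\Delta\in W$. Now \eqref{eq:fL} shows $\Omega A_c\subseteq W$, and $\Omega$ spans $W$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rec}]
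The rows of $LA_\theta=LA_c+\sum_r\theta_rc_rg_r\Delta$ lie in $\rs(L)$ by Proposition~\ref{prop:test}. Thus $LA_\theta=LA_\theta L^+L=R_\theta L$, and $Lx^{(A_\theta,u)}$ solves the reduced equation. Finally, an $L$-invariant cost does not change when $x$ is replaced by $L^+Lx$.
\end{proof}

The first part of the next lemma is the linearity of the value function~\cite{rantzer,blanchini}, in the form we need.

\begin{lemma}[Duality]\label{lem:dual}
Let $w$ solve \eqref{eq:costate} on $[0,\tau]$, with any initial value. For fixed $x[0]\geq0$ and $u$, and with $x=x^{(A,u)}$,
\begin{multline}\label{eq:dual}
\max_{A}\Big\{w(0)x(\tau)+\int_0^\tau p(\tau-t)Ox(t)\,dt\Big\}\\
=w(\tau)x[0]+\int_0^\tau w(\tau-t)Bu(t)\,dt .
\end{multline}
Moreover, $\T_\tau(x[0],u)$ is convex and compact in $L^2$.
\end{lemma}

\begin{proof}
With $w$ and $p$ evaluated at $\tau-t$,
\[
\partial_t\big(w(\tau-t)x(t)\big)=(wA-f(w))x-pOx+wBu .
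\]
By \eqref{eq:max} and $x\geq0$, the first term on the right is non-positive, and it vanishes for $A(t)=A^{\sgn w(\tau-t)}$. Integration gives \eqref{eq:dual}.

The solutions are exactly the absolutely continuous functions $x\geq0$ with $x(0)=x[0]$ and
\[
\lb x\leq\partial_tx-Bu\leq\ub x\quad\text{a.e.}
\]
Indeed, such a function is generated by $A^{\sigma(t)}$, where $\sigma_i=(\partial_tx-Bu-A_cx)_i/(\Delta x)_i$, and $\sigma_i=0$ if the denominator vanishes. These conditions are convex, and in integrated form they pass to uniform limits. The solutions are uniformly bounded and uniformly Lipschitz on $[0,\tau]$, so the Arzel\`a--Ascoli theorem gives compactness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Assume 1). Proposition~\ref{prop:rec} gives one inclusion in 2). For the other, let $x=x^{(A,u)}$. Then
\[
L(A-A_c)x=\sum_rc_r\nu_r,\quad \nu_r=\sum_{i\in H_r}\lambda_i((A-A_c)x)_i ,
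\]
and $|\nu_r|\leq g_r\Delta x$ because $x\geq0$. Let $\theta_r=\nu_r/(g_r\Delta x)$, or $0$ if the denominator vanishes. This is a measurable control in $[-1,1]^h$, and $LAx=LA_\theta x=R_\theta Lx$. Hence $Lx=y^{(\theta,u)}$.

The implications from 2) to 3) and from 3) to 4) are immediate.

Assume 4). Let $w$ solve \eqref{eq:costate} with $p=0$ and $w(0)\in\rs(L)$. By \eqref{eq:dual}, the value $V^{\sup}$ of the final cost $w(0)x$ is $w(\tau)x[0]$ plus a finite constant independent of $x[0]$. Each vector of $\ker L$ is a difference of two non-negative vectors, so $w(\tau)$ vanishes on $\ker L$. Thus $w(\tau)\in\rs(L)$ for all $\tau\geq0$, and differentiation at $0$ gives $f(w(0))\in\rs(L)$.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:span} and Theorem~\ref{thm:main}}

A special case of \eqref{eq:dual} is
\begin{equation}\label{eq:support}
w^p_i(\tau)=\max_{z\in\T_\tau(e_i,0)}\int_0^\tau p(\tau-t)z(t)\,dt .
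\end{equation}

\begin{lemma}[Trimming]\label{lem:trim}
An index $i$ is silenceable if and only if $w_i\geq0$ for all $w\in K$. Trimming changes neither the functions $w^p$ nor the sets $\T_\tau(x[0],u)$. Hence it preserves $K$, $N$ and the values of output costs.
\end{lemma}

\begin{proof}
A closed convex subset of $L^2$ is determined by its support function, and contains $0$ exactly when that function is non-negative. With \eqref{eq:support}, this proves the first claim.

If $w_i\geq0$, the contribution of $w_i$ to $f(w)$ is $w_i$ times the $i$-th row of $\ub$, which does not involve $\lb$. So trimming does not change $f$ on $K$, and each $w^p$ also solves the trimmed costate equation. By uniqueness of solutions and \eqref{eq:dual}, the support function of $\T_\tau(x[0],u)$ is unchanged.
\end{proof}

\emph{Until the end of the proof of Proposition~\ref{prop:span}, we assume that the PCS is trimmed.} The rows of $\Delta$ indexed by $N$ are then zero.

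For $p$ defined on $[0,\tau]$, let $F_p(a)$ be the value at time $\tau$ of the solution of \eqref{eq:costate} starting at $a$. By Gronwall's inequality, this solution depends continuously on $a$ and $p\in L^1$, uniformly in time. Since $F_{sp}(sa)=sF_p(a)$ for $s>0$, the set $K$ is a cone, not necessarily convex. Concatenation of controls gives $F_p(K)\subseteq K$.

Two solutions $w,w'$ with the same control satisfy
\begin{equation}\label{eq:secant}
\partial_t(w-w')=(w-w')A^{\sigma(t)},\quad \sigma_i=\frac{|w_i|-|w_i'|}{w_i-w_i'},
\end{equation}
where $\sigma_i=\sgn w_i$ if $w_i=w'_i$. In particular, $F_p$ is injective.

Call $p$ \emph{regular} if, for every $i\notin N$, we have $w^p_i(t)\neq0$ for almost all $t\in[0,\tau]$.

\begin{lemma}[Regular Controls]\label{lem:regular}
For each $\tau>0$, the regular controls are dense in $L^1([0,\tau];\R^{1\times l})$.
\end{lemma}

\begin{proof}
Fix $i\notin N$ and $\varepsilon>0$. Let $\mathcal{G}$ be the set of $p$ for which the zero set of $w_i^p$ has measure less than $\varepsilon$. By Baire's theorem, it suffices to prove that each such $\mathcal{G}$ is open and dense. If $p\in\mathcal{G}$, then $\{t\mid |w^p_i(t)|\leq\gamma\}$ has measure less than $\varepsilon$ for some $\gamma>0$. So $\mathcal{G}$ is open.

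For density, it is enough to approximate a control $p$ that vanishes on $[0,\delta]$ for some $0<\delta<\min(\varepsilon,\tau)$. We shall find $q$, supported in $[0,\delta]$, with the following property:
\begin{quote}
$(*)$ for almost every $t\in[\delta,\tau]$, there is at most one $s>0$ with $w_i^{p+sq}(t)=0$.
\end{quote}
By Fubini's theorem, for almost every $s>0$ the zeros of $w_i^{p+sq}$ in $[\delta,\tau]$ then form a null set, and $p+sq\in\mathcal{G}$. Put $\phi_j(t)=Oe^{A_ct}e_j$, so that $\phi_j\in\T_t(e_j,0)$ on every interval $[0,t]$.

\emph{Case 1: $\T_t(e_i,0)=\{\phi_i\}$ for all $t>0$.} By \eqref{eq:support}, $w^p_i(t)$ is linear in $p$. The analytic function $\phi_i$ is not identically zero, since $i\notin N$. Let $q(\rho)=\phi_i(\delta-\rho)^T$ on $[0,\delta]$. For $t\geq\delta$, the function
\[
w_i^q(t)=\int_0^\delta q(\rho)\phi_i(t-\rho)\,d\rho
\]
is the restriction of an entire function that is positive at $\delta$. It has finitely many zeros in $[\delta,\tau]$, which gives $(*)$.

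\emph{Case 2: otherwise.} Let $\mathcal{E}\subseteq L^2([0,\delta];\R^l)$ be the span of $\phi_1,\dots,\phi_n$. We claim that $\T_\delta(e_i,0)\not\subseteq\mathcal{E}$.

Suppose that the inclusion holds. Take constant matrices $A_1,\dots,A_r\in[\lb;\ub]$ and positive times $t_0,\dots,t_r$ of sum less than $\delta$. Apply $A_c$ for time $t_0$, then each $A_j$ for time $t_j$, and then any control. The output from $e_i$ is analytic on $[0,\delta]$ and equals $\phi_i$ on $[0,t_0]$, hence on $[0,\delta]$. Therefore
\[
Oe^{A_rt_r}\cdots e^{A_1t_1}e^{A_ct_0}e_i=\phi_i(t_0+\dots+t_r).
\]
Both sides are entire in $(t_0,\dots,t_r)$, so the identity holds for all times. Thus every piecewise constant control has output $\phi_i$, and by the approximation in Remark~\ref{rem:measurable} so does every measurable control. This is Case 1, a contradiction.

Choose $z\in\T_\delta(e_i,0)\setminus\mathcal{E}$, let $z^\perp\neq0$ be its component orthogonal to $\mathcal{E}$, and put $q(\rho)=z^\perp(\delta-\rho)^T$ on $[0,\delta]$. Testing \eqref{eq:support} with $\phi_j$ gives $w^q_j(\delta)\geq0$ for all $j$. Testing it with $z$ gives $w^q_i(\delta)>0$.

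For $s>s'>0$, let $v=w^{p+sq}-w^{p+s'q}$. By homogeneity, $v(\delta)=(s-s')w^q(\delta)$. On $[\delta,\tau]$, the function $v$ solves \eqref{eq:secant}, whose matrix is Metzler. Hence $v\geq0$ and $\partial_tv_i\geq\lb_{i,i}v_i$, so $v_i>0$ on $[\delta,\tau]$. Thus $w_i^{p+sq}(t)$ is strictly increasing in $s$, which gives $(*)$.
\end{proof}

\begin{lemma}[Linearization]\label{lem:lin}
If $p$ is regular, there is an invertible matrix $X_p$ such that
\[
F_p(a)-F_p(a')=(a-a')(X_p+o(1))\quad\text{as }a,a'\to0 .
\]
\end{lemma}

\begin{proof}
The solutions starting at $a$ and $a'$ converge uniformly to $w^p$. For $i\notin N$, the slope $\sigma_i(t)$ in \eqref{eq:secant} therefore tends to $\sgn w^p_i(t)$ for almost every $t$. For $i\in N$, it multiplies a zero row of $\Delta$. By dominated convergence, $A^{\sigma(\cdot)}\to A^{\sgn w^p(\cdot)}$ in $L^1$. The fundamental matrix of \eqref{eq:secant} at time $\tau$ thus converges to that of the limiting linear equation, which is invertible.
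\end{proof}

The next lemma concatenates regular controls of rapidly increasing amplitude. Each of them sees the effect of its predecessors as a small perturbation, so their contributions add up almost linearly.

\begin{lemma}[Accessibility]\label{lem:interior}
The interior $\Omega$ of $K$ relative to $W=\spn K$ is non-empty. For each $i\notin N$, it contains a point with $w_i=0$.
\end{lemma}

\begin{proof}
Let $k=\dim W$. By Lemma~\ref{lem:regular}, the points $F_p(0)$ with $p$ regular are dense in $K$, so they span $W$. We choose regular controls $p_k,p_{k-1},\dots,p_1$, in this order and each with its own horizon. Write $F_j=F_{p_j}$, $X_j=X_{p_j}$ and $a_j=F_j(0)$. We require the vectors
\[
v_j=a_jX_{j+1}\cdots X_k,\qquad 1\leq j\leq k,
\]
to be linearly independent. This is possible at step $j$, because $WX_{j+1}\cdots X_k$ has dimension $k$, whereas $v_{j+1},\dots,v_k$ span a space of dimension $k-j$.

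For $0<\varepsilon\leq1$ and $s\in(1,2)^k$, define
\[
G_0(s)=0,\qquad G_j(s)=s_jF_j\big(\varepsilon G_{j-1}(s)/s_j\big).
\]
These maps are continuous, take values in $K$, and are bounded uniformly in $\varepsilon$ and $s$. Given $s$ and $s'$, put $b=\varepsilon G_{j-1}(s)/s_j$ and $b'=\varepsilon G_{j-1}(s')/s_j'$, and let $D_j=G_j(s)-G_j(s')$. Then
\begin{align*}
D_j&=(s_j-s_j')F_j(b)+s_j'\big(F_j(b)-F_j(b')\big),\\
s_j'(b-b')&=\varepsilon D_{j-1}-(s_j-s_j')b .
\end{align*}
Since $b$ and $b'$ are of order $\varepsilon$, Lemma~\ref{lem:lin} yields
\[
D_j=(s_j-s_j')(a_j+o(1))+\varepsilon D_{j-1}(X_j+o(1)),
\]
where the error terms tend to zero with $\varepsilon$, uniformly in $s$ and $s'$. Iterating,
\[
D_k=\sum_{j=1}^k\varepsilon^{k-j}(s_j-s_j')(v_j+o(1)).
\]
For small enough $\varepsilon$, the vectors $v_j+o(1)$ are linearly independent for all $s,s'$, so $D_k=0$ forces $s=s'$. Hence $G_k$ is a continuous injection of $(1,2)^k$ into the $k$-dimensional space $W$. Its image is open in $W$ and contained in $K$, so $\Omega\neq\emptyset$.

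Like $K$, the set $\Omega$ is closed under positive scaling. For any $p$, the map $F_p$ is a continuous injection of $\Omega$ into $K\subseteq W$. Invariance of domain gives $F_p(\Omega)\subseteq\Omega$.

Let $i\notin N$. By Lemma~\ref{lem:trim}, there is $p$ with $F_p(0)_i<0$, and \eqref{eq:support} gives $F_{-p}(0)_i\geq-F_p(0)_i>0$. For $a\in\Omega$ small enough, $F_p(a)_i<0<F_{-p}(a)_i$. By continuity, $F_{sp}(a)_i=0$ for some $s\in(-1,1)$, and $F_{sp}(a)\in\Omega$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:span}]
Let $W=\spn K$. The space $\rs(L_*)$ is $f$-invariant and contains $\rs(O)$, so \eqref{eq:costate} can be solved within it. By uniqueness, $W\subseteq\rs(L_*)$.

For constant $p$, we have $w^p(t)/t\to pO$ as $t\to0$, so $\rs(O)\subseteq W$. For $a\in K$, the solution starting at $a$ with $p=0$ stays in $K$, and differentiation gives $f(a)\in W$. Every non-zero row of $\Delta$ has an index outside $N$. By Lemma~\ref{lem:interior}, $\Omega$ thus satisfies condition 3) of Proposition~\ref{prop:test}. Any basis of $W$ is therefore a signed lumping, and $\rs(L_*)\subseteq W$ by minimality.
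\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part i) follows from Lemma~\ref{lem:trim} and from Theorem~\ref{thm:linear} applied to the trimmed PCS, since $O=OL_*^+L_*$.

In ii), a) implies b) by i). Clearly b) implies c), and c) implies d). Assume d). By \eqref{eq:dual}, the value $V^{\sup}(x,\tau)$ for the weight $q(t)=p(\tau-t)$ is $w^p(\tau)x$ plus a finite constant independent of $x$. So $w^p(\tau)(x-x')=0$ for continuous $p$, and by density for all $p\in L^1$. Proposition~\ref{prop:span} gives a).

The first claim of iii) is the implication from d) to a). For the second, let $\mathbf{1}$ be the vector of ones. The map $y\mapsto\pi(\mathbf{1}+L_*^+y)$ is defined and continuous near $0\in\R^{k_*}$. It is injective, because its value determines $L_*\mathbf{1}+y$. Hence $k\geq k_*$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:alg} and~\ref{thm:hard} and Proposition~\ref{prop:bench}}

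\begin{proof}[Proof of Theorem~\ref{thm:alg}]
\emph{Correctness.} At most $n$ rows are appended, so the procedure terminates. At that point, every vector ever enqueued lies in $\rs(L)$. For a final block $H=H_r$, the vector $g_H$ is a positive multiple of $g_r$. Thus $L$ is a signed lumping by Proposition~\ref{prop:test}.

Let $L'$ be any signed lumping, with block vectors $g'_r$. We show by induction that all enqueued vectors lie in $\rs(L')$. This is clear for the rows of $O$ and, by Proposition~\ref{prop:test}, for $vA_c$. If $\rs(L)\subseteq\rs(L')$, then each block $H$ of $L$ is a union of blocks of $L'$. On each of these, $|v'|$ is a multiple of the corresponding $g'_r$. Hence $g_H\in\spn\{g'_r\}$ and $g_H\Delta\in\rs(L')$. So $L$ is minimal.

If $L'$ is a proper lumping, then $\spn\{g_r'\}=\rs(L')$, and the same induction covers the proper variant. When that variant terminates, all $g_r$ lie in $\rs(L)$. The restrictions to $H_r$ of the elements of $\rs(L)$ form a one-dimensional space, so $\rs(L)=\spn\{g_r\}$. By Remark~\ref{rem:proper}, the $g_r$ are the rows of a proper lumping.

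\emph{Complexity.} Appending a row can only split blocks and create one out of $H_0$. Any two blocks that ever occur are therefore nested or disjoint, and there are at most $2n$ of them. So $\mathcal{O}(n+l)$ vectors are enqueued. Each is tested in $\mathcal{O}(kn)$ operations against a separately stored echelon form of $L$.

Each of the $k$ insertions costs $\mathcal{O}(n^2)$. Indeed, an old block is split by comparing the ratios $v_i/v'_i$, where $v'$ is an old row that is non-zero on it, and the new vectors $g_H$ have disjoint supports.

Every enqueued vector arises from a row of $O$ by at most $k$ steps, each of which changes signs, deletes entries and possibly multiplies by $A_c$ or $\Delta$. On rational data its bit length is thus polynomial. The same holds for the echelon form, whose entries are ratios of minors.

\emph{Non-negative outputs.} By comparison for Metzler systems, $x^{(A,0)}(t)\geq e^{\lb t}e_i\geq0$ when $x[0]=e_i$. If $O\geq0$, it follows that $i\in N$ exactly when $Oe^{\lb t}e_i\equiv0$. Choose $\mu$ with $\lb+\mu I\geq0$. The power series of $e^{(\lb+\mu I)t}$ shows that, for $t>0$, $(e^{\lb t})_{j,i}>0$ exactly when $j$ is reachable from $i$. One graph search therefore finds $N$ in $\mathcal{O}(n(n+l))$ steps.
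\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Given a graph with edge set $E$ and an integer $\kappa$, it is coNP-hard to decide whether its maximum cut has size at most $\kappa$~\cite{gjs}. Following the idea of~\cite{bell}, let $\rho_j$ be the $j$-th prime and
\[
\gamma(t)=2\kappa-|E|+\sum_{\{j,j'\}\in E}\cos(\sqrt{\rho_j}\,t)\cos(\sqrt{\rho_{j'}}\,t).
\]
The frequencies are rationally independent. By Kronecker's theorem, the vectors of cosines for $t\geq0$ are dense in a cube with sides $[-1,1]$. A multilinear function attains its minimum over the cube at a vertex, so $\inf_{t\geq0}\gamma(t)=2(\kappa-\mathrm{maxcut})$.

Let $J_j=\left(\begin{smallmatrix}0&1\\-\rho_j&0\end{smallmatrix}\right)$. Each product of cosines is the $(1,1)$ entry of $\exp(t(J_j\otimes I+I\otimes J_{j'}))$. A direct sum, with a zero block for the constant, and a rational change of basis give in polynomial time a rational matrix $Q$ and row $c$ with $\gamma(t)=ce^{Qt}e_1$.

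Split $Q=Q_+-Q_-$ and $c=c_+-c_-$ into positive and negative parts. Consider the PCS with vector variables $v,v'$, scalar variables $x_a,x_b,\xi,\xi'$, output $z=\xi-\xi'$ and dynamics
\begin{align*}
\partial_tv&=Q_+v+Q_-v'+(x_a+\omega x_b)e_1,\\
\partial_tv'&=Q_-v+Q_+v',\qquad \partial_tx_a=\partial_tx_b=0,\\
\partial_t\xi&=\omega(c_+v+c_-v'),\qquad \partial_t\xi'=c_-v+c_+v',
\end{align*}
where $\omega=0$ defines $\lb$ and $\omega=1$ defines $\ub$.

Let $i$ be the index of $v_1$. Starting from $e_i$, the functions $v,v'$ do not depend on the control, and $v-v'=e^{Qt}e_1$. The derivative of the output can be any measurable selection from $[-\partial_t\xi'(t),\gamma(t)]$, whose left endpoint is non-positive. Hence $i\in N$ if and only if $\gamma\geq0$ on $[0,\infty)$.

The costate equation gives $\partial_tw_a=w_i$ and $\partial_tw_b=\max(w_i,0)$. So $w_a=w_b$ on $K$ if and only if $w_i\geq0$ on $K$, that is, $i\in N$. By Proposition~\ref{prop:span}, $L_*e_a=L_*e_b$ exactly when the maximum cut has size at most $\kappa$.
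\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bench}]
By the description of $N$ in Theorem~\ref{thm:alg}, $M_{i,j}=0$ whenever $i\notin N$ and $j\in N$. The subspace $\{w\mid w_j=0\text{ for all }j\in N\}$ is therefore $f$-invariant. It contains $\rs(O)$, and trimming does not change $f$ on it. So $L_*$ is also a minimal signed lumping of the original PCS.

The space $P$ is closed under $|\cdot|$, so $f(P)\subseteq PM\subseteq P$. Hence $\rs(O)+PM$ is $f$-invariant and contains $\rs(L_*)$.

Conversely, the procedure of Theorem~\ref{thm:alg} enqueues only non-negative vectors, so we may take $L_*\geq0$. Its weights $\lambda_i$ are then positive, and $\rs(L_*)\subseteq P'=\spn\{g_r\}$. Proposition~\ref{prop:test} gives $P'M\subseteq\rs(L_*)\subseteq P'$. The $g_r$ are thus the rows of a proper lumping, whence $P\subseteq P'$ and $\rs(O)+PM\subseteq\rs(L_*)$.
\end{proof}

\end{document}
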